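# Ordered Submodularity without Repetition: How Well Can Distinct Items Be Ranked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Ryu, and Tardos introduced ordered submodularity to model objectives over ranked lists, and showed that the greedy algorithm is a 2-approximation. Their guarantee permits a list to repeat items. We study lists of $k$ distinct items from a catalog of $n$, where the objective is defined, and can be queried, only on such lists.

We show that approximability is then governed by the fraction of the catalog that is left out. For every $k<n$, we give a randomized polynomial-time algorithm with approximation factor $O(\min\{\frac{n}{n-k},\log n\})$. We also prove that every algorithm making polynomially many value queries has factor $\Omega(\min\{\frac{n}{n-k},\frac{\log n}{\log\log n}\})$. Thus a constant factor is possible exactly when a constant fraction of the catalog is left out. A single spare item already permits a logarithmic factor. For $k=o(n)$ we obtain a factor of $4+o(1)$, while any constant below $5/2$ requires a number of queries superpolynomial in $k$.

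## 1 Introduction

Search engines and recommender systems present items in a list, and the value of an item depends on its position and on what precedes it. Kleinberg, Ryu, and Tardos [KRT22] captured a broad family of such objectives with one inequality. A function $f$ on sequences is *ordered-submodular* if

$$f(A\|s)-f(A)\ \ge\ f(A\|s\|B)-f(A\|\bar s\|B) \tag{1}$$

for all sequences $A,B$ and items $s,\bar s$, where $\|$ denotes concatenation. They proved that repeatedly appending the item of largest gain is a 2-approximation.

A displayed list, however, normally contains each item at most once. The greedy analysis uses repetition in two ways. The algorithm must be free to select an item again, and the proof joins a greedy prefix to an optimal suffix that may contain the same items. In later work, the same authors note that repeated items are unrealistic for calibration with mixed genres, and they treat that objective by a separate method [KRT23]. This leaves the question of what inequality (1) itself guarantees for actual rankings.

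**Rankings of distinct items.** We assume only that $f$ is defined on lists of at most $k$ distinct items, and that (1) holds whenever all its terms are defined. The algorithm can query the value of any such list. Under these assumptions the greedy algorithm can be arbitrarily bad, even for $k=2$.

**The role of the unused items.** We show that for $k<n$, the best factor achievable in randomized polynomial time lies between

$$\Omega\Big(\min\Big\{\frac{n}{n-k},\frac{\log n}{\log\log n}\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac{n}{n-k},\log n\Big\}\Big)$$

(Theorems 5, 10, and 12). The lower bound counts value queries and needs no complexity assumption. The bounds match up to a constant when $n-k\ge n\log\log n/\log n$, and they differ by $O(\log\log n)$ otherwise. For $k=n$, inequality (1) gives no useful guarantee.

Unused items matter because (1) compares two lists only when an entry is replaced by an absent item. When few items are absent, it takes many replacements to rearrange a list, and each may lose value. Our algorithms rest on ways of ordering and randomizing these replacements so that the total loss is small.

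The constant 2 is lost even when the catalog is large. For $k=o(n)$ we give a deterministic $(4+o(1))$-approximation (Proposition 3), and we show that $\exp(k^{1/4})$ queries cannot achieve any constant below $5/2$ (Theorem 13).

Finally, suppose that $f$ satisfies (1) on lists with repeats as well, and can be queried there. Then a list of distinct items within a factor of 4 of the best such list can be found for every $k\le n$ (Appendix A). So access to lists that will never be displayed can improve the achievable factor by an unbounded amount.

## 2 Related work

We first review general frameworks, and then results on rankings and the techniques we borrow.

### 2.1 Existing frameworks for submodularity with order

Sequence-submodularity [AMM] gives a $(1-1/e)$ guarantee, under a monotonicity assumption that objectives with decaying attention generally violate. Ordered submodularity [KRT22] was designed to avoid this assumption, and it has since been applied to sequential diversification [WTG]. To our knowledge, no guarantee was known for general ordered-submodular functions over lists of distinct items.

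The closest related notion is Udwani's *submodular order* for set functions [U]. He obtains a 4-approximation under a matroid constraint, and shows that 2 is the best factor possible with polynomially many queries under a cardinality constraint. His functions are defined on infeasible sets too. Appendix A is the analogue of his matroid result and adapts the exchange rule of Chakrabarti and Kale [CK]. Our $5/2$ lower bound borrows from Udwani's hard instance the idea that early choices devalue later ones unless they match a hidden solution.

### 2.2 Rankings of distinct items, and tools

Better guarantees are known for more structured objectives. A $(1-1/e)$ fraction of the optimum is achievable for sums of submodular functions of prefixes [ANSS] and for calibration [KRT23]. Budgeted variants appear in [ZTG]. Our lower bounds concern the general class and do not apply to these objectives.

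We use several established ideas. Pricing an item at half its contribution to the optimum comes from posted-price mechanisms [FGL]. We learn prices and fractional assignments by online gradient methods [Z]. The halving argument in Section 6.3 follows the pattern of the recursive greedy analysis [CP], although our algorithm is not recursive. The lower bounds use the standard method of hiding a solution from a value oracle, as in [MSV].

## 3 Ordered submodularity on rankings

A *ranking* is a sequence of distinct items from a catalog of size $n$. We write $X_i$ for the first $i$ entries of $X$.

**Definition 1.** A function $f$ on rankings of length at most $k$, with $f(\emptyset)=0$, is *ordered-submodular on rankings* if (1) holds whenever $A\|s\|B$ and $A\|\bar s\|B$ are rankings of length at most $k$.

Call $\Delta_i(X)=f(X_i)-f(X_{i-1})$ the *marginal* at position $i$. Taking $\bar s=s$ shows that marginals are nonnegative, so a short ranking can be completed without loss. For a fixed ranking $P$, the function $B\mapsto f(P\|B)-f(P)$ is ordered-submodular on rankings of the remaining items.

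Let $\mathrm{OPT}_t$ be the largest value of a ranking of length $t$. Put $\mathrm{OPT}=\mathrm{OPT}_k$ and $d=n-k$. We write $H_j$ for the $j$th harmonic number and $x_+$ for $\max\{x,0\}$.

**Lemma 2.** *Let $Y$ be obtained from a ranking $X$ by overwriting a set $J$ of positions with distinct items absent from $X$. Then $f(Y)\ge f(X)-\sum_{j\in J}\Delta_j(X)$.*

*Proof.* Overwrite the positions from last to first. Every intermediate list is a ranking. When position $j$ is reached, the first $j$ entries are still those of $X$, so (1) bounds the loss by $\Delta_j(X)$. ∎

Two examples show what can go wrong. First, any function $f(X)=\sum_i c(i,x_i)$ with $c\ge0$ satisfies (1). Suppose one item is worth 1 in the first position and a huge amount in the second, and everything else is worth 0. Greedy selection without repetition spends that item on the first position.

Second, let $k=n$, and let $f$ equal 1 on one hidden permutation and 0 elsewhere. This satisfies Definition 1, since no entry of a full permutation can be replaced. Finding positive value with constant probability takes $\Omega(n!)$ queries.

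## 4 Analysis of a greedy algorithm with prices

We begin with large catalogs. The algorithm runs the greedy rule repeatedly, raising the prices of selected items and lowering the others.

**Proposition 3.** *Let $n\ge2k$, $q=\lfloor n/k\rfloor$, and $\varepsilon>0$. A deterministic algorithm, polynomial in $n$ and $1/\varepsilon$, finds a ranking of value at least $\big(\frac{1-1/q}{4}-\varepsilon\big)\mathrm{OPT}$. In particular, there is a 9-approximation whenever $n\ge2k$.*

*Proof.* Fix $q$ disjoint rankings of length $k$, and try each as a list $D=d_1\dots d_k$ of fillers. For one of them, the items of $D$ carry at most a $1/q$ fraction of the marginals of an optimal ranking. Since $n\ge2k$, we can overwrite these items with items outside both lists. Lemma 2 then gives a ranking $O=o_1\dots o_k$, disjoint from $D$, with $f(O)\ge(1-1/q)\mathrm{OPT}$. Let $w_s$ be the marginal of item $s$ in $O$.

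Given prices $y_s\ge0$, with price zero on $D$, build a ranking $A$ as follows. At position $i$, choose among $d_i$ and the unused items outside $D$, maximizing gain minus price. Let $u_i$ be this maximum.

Let $Z$ have $o_i$ at position $i$ if $o_i\notin A$, and $d_i$ otherwise. By Lemma 2, $f(Z)\ge\sum_{s\in O\setminus A}w_s$. Now turn $Z$ into $A$ from first position to last. Every intermediate list is a ranking, and $z_i$ was an available choice at step $i$. Hence (1) gives

$$f(Z)-f(A)\le\sum_i(u_i+y_{z_i})=f(A)-\sum_{s\in A}y_s+\sum_{s\in O\setminus A}y_s.$$

Put $\sigma_s=1$ if $s\in A$ and $\sigma_s=-1$ otherwise. Dropping the prices of items in $A\setminus O$, we obtain

$$2f(A)\ \ge\ \tfrac12f(O)+\sum_{s\in O}\sigma_s(y_s-w_s/2). \tag{2}$$

Compute $M=\max\{f(D_{i-1}\|s):i\le k,\ s\notin D\}$. Lemma 2 gives $w_s\le M\le\mathrm{OPT}$, and we may assume $M>0$. Set $\eta=\varepsilon M/k$ and $T=\lceil k^2/\varepsilon^2\rceil$. Starting from zero prices, run $T$ rounds. After each, update $y_s\leftarrow(y_s+\eta\sigma_s)_+$ for $s\notin D$.

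An update increases $(y_s-w_s/2)^2$ by at most $2\eta\sigma_s(y_s-w_s/2)+\eta^2$. Therefore the average of $\sigma_s(y_s-w_s/2)$ over the rounds is at least

$$-\frac{M^2}{8\eta T}-\frac\eta2\ \ge\ -\frac{\varepsilon M}{k}.$$

Averaging (2) shows that the best ranking found has the claimed value. ∎

## 5 Setting 1: Many spare items

For longer lists, we choose a uniformly random prefix and optimize only the block that follows it. The block is short enough for Proposition 3 to apply.

Assume $d\ge1$. Set $t_0=0$, $n_j=n-t_j$, and $t_{j+1}=\min\{k,\,t_j+\lfloor n_j/2\rfloor\}$. Let $J$ be the last index with $t_J<k$. For a ranking $P$ of length $t_j$, let $\beta(P)$ be the best value of an extension to length $t_{j+1}$. Let $\omega(P)$ be the best value of an extension to length $k$. Write $\beta_j$ and $\omega_j$ for their means over uniformly random $P$. Thus $\omega_0=\mathrm{OPT}$ and $\omega_J=\beta_J$.

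**Lemma 4.** *For $j<J$,*

$$\frac{\omega_j}{n_j}\le\frac{\omega_{j+1}}{n_{j+1}}+H_{\lceil n_{j+1}/d\rceil}\frac{\beta_j}{n_{j+1}}.$$

*Proof.* Fix $P$ and start from its best extension to length $k$. We randomize the block $(t_j,t_{j+1}]$ in rounds. Each round freezes $d$ positions, except that the first may freeze fewer.

Suppose $p$ block positions are unfrozen, and $N$ items lie neither in $P$ nor at frozen positions. To freeze $q\le d$ more positions, do the following.

1. Draw a uniformly random $q$-tuple of distinct items from these $N$. Overwrite those currently in the list with absent items that were not drawn. There are enough of these because $q\le d$.
2. Write the tuple on a uniformly random $q$-tuple of distinct unfrozen block positions, and freeze them.

By Lemma 2, step 1 loses at most a $q/N$ fraction of the current value in expectation. Step 2 loses at most $(q/p)\beta(P)$ in expectation, since the marginals in the block always sum to at most $\beta(P)$. As $N$ becomes $N-q\ge n_{j+1}$, the ratio of the current value to $N$ falls by at most $(q/p)\beta(P)/n_{j+1}$ in expectation.

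There are at most $\lceil n_{j+1}/d\rceil$ rounds, and $q/p\le1/i$ in the $i$th round from the end. When the process stops, the block is a uniformly random ranking of items outside $P$. Averaging over $P$ proves the lemma. ∎

We have $n_J\ge d+1$ and $n_j-1\ge2(n_{j+1}-1)$ for $j<J$, so $n_{J-i}\ge2^id$. Also $H_{\lceil x\rceil}\le2\sqrt x$ for $x\ge1$. Summing Lemma 4 therefore gives

$$\frac{\mathrm{OPT}}n\le\frac1d\Big(1+2\sum_{i\ge0}2^{-i/2}\Big)\max_j\beta_j\le\frac8d\max_j\beta_j.$$

Since $\beta(P)\le\mathrm{OPT}$, for the maximizing $j$ a random $P$ satisfies $\beta(P)\ge\beta_j/2$ with probability at least $1/(16n)$. The algorithm samples $16n$ prefixes for each $j$. It extends each by Proposition 3 to value at least $\beta(P)/9$, and completes the best result arbitrarily.

**Theorem 5.** *For $k<n$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a ranking of value at least $\frac{n-k}{144n}\mathrm{OPT}$.*

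## 6 Setting 2: As few as one spare item

We now give a guarantee that does not depend on $d\ge1$. The algorithm fixes the items at some late positions and arranges all other items at random.

### 6.1 Mathematical formulation

Put $r=\lceil0.9n\rceil$. By Theorem 5, we may assume that $n$ is large and $k>r$. Let $m=k-r\le n/10$ and $R=\mathrm{OPT}_r$. Applied to length $r$, Theorem 5 finds value $\Omega(R)$, so we can afford additive losses of $O(R\log n)$.

We view a ranking as the first $k$ entries of a permutation $\pi$ of the catalog. Write $f(\pi)=f(\pi_k)$, and set $\Delta_i(\pi)=0$ for $i>k$. By (1), for $t\le k$, swapping position $i$ with a position after $t$ lowers $f(\pi_t)$ by at most $\Delta_i(\pi)$. It has no effect if $i>t$.

A *pin* is a pair $(i,s)$ of a position in $(r,k]$ and an item. A *pinning* $X$ is a set of pins with distinct positions and distinct items. Let $\pi^X$ be a uniformly random permutation consistent with $X$, and define

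$$G_t(X)=\mathbb E f(\pi^X_t),\qquad G(X)=G_k(X),\qquad w_i(X)=\mathbb E\,\Delta_i(\pi^X).$$

Let $\mu_s(X)$ be the expected marginal of item $s$ in $\pi^X$. Then $\sum_iw_i(X)=\sum_s\mu_s(X)=G(X)$. At least $r$ positions are always unpinned.

### 6.2 Adding and removing pins

**Lemma 6.** *Let $X$ be a pinning and $t\le k$.*

*(a) If $e=(i,s)\in X$, then $G_t(X-e)\ge(1-\frac1r)\big(G_t(X)-\mathbf 1[i\le t]\,w_i(X)\big)$.*

*(b) If $e=(i,s)\notin X$ and $X+e$ is a pinning, then $G(X+e)\ge(1-\frac1r)G(X)-w_i(X)-2\mu_s(X)$.*

*(c) If $Y\supseteq X$ is a pinning whose additional pins all lie after $t$, then $G_t(Y)\ge G_t(X)-\sum_{(i,s)\in Y\setminus X}\mu_s(X)$.*

*Proof.* In each case start from $\pi=\pi^X$.

(a) If $i\le t$, swap positions $i$ and $n$. Now $s$ lies after $t$. Swap it with a uniformly random position that is unpinned in $X-e$, possibly its own. This loses at most a $1/r$ fraction in expectation, and the result has the law of $\pi^{X-e}$.

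(b) Let $j$ be the position of $s$, and swap $j$ with $n$ to get $\pi'$. Swapping $i$ with $n$ next gives the law of $\pi^{X+e}$. We claim that

$$\Delta_i(\pi')\le\Delta_i(\pi)+\Delta_j(\pi)+\Delta_j(\pi').$$

This is immediate for $j\ge i$. For $j<i$, apply (1) at position $j$, in one direction to the prefixes of length $i$ and in the other to those of length $i-1$.

The position $j$ is uniform among unpinned positions and independent of $\pi'$, so $\mathbb E\Delta_j(\pi')\le\mathbb Ef(\pi')/r$. Hence

$$G(X+e)\ge(1-\tfrac1r)\mathbb Ef(\pi')-w_i(X)-\mu_s(X).$$

Finally, $\mathbb Ef(\pi')\ge G(X)-\mu_s(X)$.

(c) In $\pi_t$, overwrite the items of $Y\setminus X$ with uniformly random distinct items that are absent from $\pi_t$ and unpinned in $Y$. There are enough, because $X$ leaves at least $|Y\setminus X|$ positions after $t$ unpinned. By symmetry the result has the law of $\pi^Y_t$. Apply Lemma 2. ∎

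The next lemma restores a uniform order by a Fisher–Yates shuffle.

**Lemma 7.** *Let $\pi$ be a random permutation consistent with $X$, and let $p\le r$. Suppose that, given the first $p$ entries, the other unpinned entries are in uniformly random order.*

*(a) If $X$ pins all of $(r,k]$, then $G(X)\ge\mathbb Ef(\pi)-(1+H_n)R$.*

*(b) If $p<r$, then $G_t(X)\ge\big(1-\frac p{r-p}\big)\mathbb Ef(\pi_t)-R$ for every $t\le k$.*

*Proof.* For $i=p,\dots,1$, swap $i$ with $n$, and then swap $n$ with a uniformly random unpinned position in $[i,n]$. By induction, after step $i$ the unpinned entries in $[i,n]$ are in uniform order given the earlier entries. So the result has the law of $\pi^X$.

The first $i$ entries are untouched before step $i$. The first swaps therefore lose at most $\sum_{i\le p}\Delta_i(\pi)\le R$ in total.

In case (a), the marginals at unpinned positions always sum to at most $R$, so the second swap of step $i$ loses at most $R/(r-i+1)$ in expectation. In case (b), it loses at most a $1/(r-p)$ fraction of the current value in expectation. ∎

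The main step removes many pins from an interval while paying for the gain on that interval only once.

**Lemma 8.** *Let $r\le a<b\le t\le k$, and let $J\subseteq X$ consist of pins at positions in $(a,b]$. Then*

$$G_t(X\setminus J)\ \ge\ \Big(1-\frac{3|J|}n\Big)\big(G_t(X)-G_b(X)+G_a(X)\big)-6R.$$

*The term $6R$ can be omitted if at least $|J|$ positions in $(t,k]$ are unpinned.*

*Proof.* Let $q=|J|$. If there are $q$ such positions, swap them with the positions of $J$. By Lemma 2 this loses at most $G_b(X)-G_a(X)$ in expectation. The items of $J$ are now pinned after $t$, and Lemma 6(a) removes their pins while retaining a fraction $(1-1/r)^q\ge1-3q/n$.

In general, let $j_1>\dots>j_q$ be the positions of $J$, and put $j_{q+1}=a$. Toss a fair coin for each of the first $2q$ positions. Condition on getting at least $q$ heads, an event of probability at least $1/2$. Let $h_1<\dots<h_q$ be the first $q$ positions with heads.

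Start from $\pi^{(0)}=\pi^X$. In round $u$, swap $j_u$ with $n$ and then $n$ with $h_u$, obtaining $\pi^{(u)}$. Let $x_u$ and $y_u$ be the marginals at $h_u$ before and after this round. The round loses at most $\Delta_{j_u}(\pi^{(u-1)})+x_u$.

Among the first $j_{u+1}$ entries, the round changes only position $h_u$. Therefore

$$\Delta_{j_u}(\pi^{(u-1)})\le f(\pi^{(u-1)}_{j_u})-f(\pi^{(u-1)}_{j_{u+1}})\le f(\pi^{(u-1)}_{j_u})-f(\pi^{(u)}_{j_{u+1}})+y_u.$$

These bounds telescope. Since also $f(\pi^{(q)}_a)\ge f(\pi^{(0)}_a)-\sum_ux_u$, the total loss is at most

$$f(\pi^{(0)}_b)-f(\pi^{(0)}_a)+2\sum_ux_u+\sum_uy_u.$$

The positions $h_u$ increase, so each $y_u$ remains a marginal of the final permutation. Thus $\sum_uy_u\le R$.

To bound $\sum_ux_u$, first use unconditioned coins. Reveal them from left to right, overwriting each head as it appears, and stop after $q$ heads or $2q$ coins. The marginal at a position, at the moment its coin is revealed, is independent of that coin. So the sum of these marginals over heads has the same expectation as the sum over tails. The marginal at a tail never changes again, so the latter sum is at most $R$. After conditioning, we have $\mathbb E\sum_ux_u\le2R$. Consequently

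$$\mathbb Ef(\pi^{(q)}_t)\ge G_t(X)-G_b(X)+G_a(X)-5R.$$

Given the coins, $\pi^{(q)}$ is a fixed rearrangement of $\pi^X$ that places the items of $J$ among the first $2q$ entries. It therefore satisfies the hypothesis of Lemma 7 for $X\setminus J$ and $p=2q$. As $r-p\ge0.7n$, Lemma 7(b) completes the proof. ∎

### 6.3 Comparing a random pinning with the optimum

Let $\mathcal Z$ be the set of nonnegative vectors $z$, indexed by pins, with total at most 1 at each position and at each item. Given $z\in\mathcal Z$, draw a pinning $A$ as follows.

Color each position and each item red or blue by independent fair coins. Give each pin $e$ an independent exponential clock of rate $z_e$. During the time interval $[0,1]$, add a pin to $A$ when its clock rings, provided its position and item are both blue and still unpinned.

Define $F(z)=\mathbb E\,G(A)$. For $e=(i,s)$, define

$$\rho_e(z)=\mathbb E\,[\,w_i(A+e)\mid i\text{ and }s\text{ are red}\,].$$

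Let $O^*$ be the pinning that agrees with an optimal ranking on all of $(r,k]$.

**Lemma 9.** *There is an absolute constant $C$ such that, for every $z\in\mathcal Z$,*

$$\sum_ez_e\rho_e(z)\le60F(z)\qquad\text{and}\qquad \mathrm{OPT}\le C\Big((R+F(z))\log n+\sum_{e\in O^*}\rho_e(z)\Big).$$

*Proof.* For $e=(i,s)$, consider the event that $i$ and $s$ are blue and that $e$ is the only pin at $i$ or $s$ to ring by time 1. Its probability is at least $\frac14\cdot\frac{z_e}2\cdot\exp(-2)\ge z_e/60$. On this event $e\in A$, and $A-e$ has the law of $A$ conditioned on $i$ and $s$ being red. Since $G(A)\ge\sum_{(i,s)\in A}w_i(A)$, the first inequality follows.

For the second, let $O\subseteq O^*$ consist of the pins whose position and item are both red. Then $A\cup O$ is a pinning. We bound its value from below and from above.

*Lower bound.* Append the unused items to an optimal ranking in random order. Lemma 7(a), with $p=r$, gives $G(O^*)\ge\mathrm{OPT}-(1+H_n)R$.

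By Lemma 6(a), removing a uniformly random pin from a pinning of size $p$ retains at least a fraction $(1-1/r)(1-1/p)$ of its value in expectation. The set $O$ keeps each pin of $O^*$ independently with probability $1/4$. Conditioning on its size, we get

$$\mathbb E\,G(O)\ge\tfrac14(1-1/r)^mG(O^*)\ge G(O^*)/5.$$

Now fix the colors, and add the pins of $A$ to $O$ as their clocks ring. By Lemma 6(b), at a current pinning $X$ the expected rate of loss is at most

$$\sum_{e=(i,s)}z_e\big(G(X)/r+w_i(X)+2\mu_s(X)\big)\le4G(X).$$

Integrating over $[0,1]$ gives

$$\mathbb E\,G(A\cup O)\ge\frac{\exp(-4)}5\big(\mathrm{OPT}-(1+H_n)R\big). \tag{3}$$

*Upper bound.* Fix the colors and $A$. For an interval $I=(a,t]$, let $O_I$ be the pins of $O$ in $I$, and set

$$\Gamma(I)=G_t(A\cup O_I)-G_a(A),\qquad \mu(I)=\sum_{(i,s)\in O_I}\mu_s(A).$$

Split $I$ into $I_1=(a,b]$ and $I_2=(b,t]$. Put $X=A\cup O_I$ and $\kappa=3|I|/n$. Let $\chi_I=1$ if $(t,k]$ has fewer than $|I_1|$ red positions, and $\chi_I=0$ otherwise. Red positions after $t$ are unpinned in $X$. So Lemmas 8, 6(a), and 6(c) give, respectively,

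$$\begin{aligned}
G_t(A\cup O_{I_2})&\ge(1-\kappa)\big(G_t(X)-G_b(X)+G_a(X)\big)-6R\chi_I,\\
G_b(A\cup O_{I_1})&\ge(1-\kappa)G_b(X),\\
G_a(X)&\ge G_a(A)-\mu(I).
\end{aligned}$$

Combining these,

$$(1-\kappa)\Gamma(I)\le\Gamma(I_1)+\Gamma(I_2)+\big(G_b(A)-G_a(A)\big)+2\kappa G(A)+\mu(I)+6R\chi_I. \tag{4}$$

For $0\le\ell\le\lceil\log_2m\rceil$, partition $(r,k]$ into intervals of length $2^\ell$, starting from the right. The leftmost interval may be shorter. Let $S_\ell$ be the sum of $\Gamma(I)_+$ over this partition.

Sum (4) over the intervals of level $\ell\ge1$ that split at level $\ell-1$. An interval that does not split contributes equally to both levels. The terms $G_b(A)-G_a(A)$, the terms $2\kappa G(A)$, and the terms $\mu(I)$ each sum to at most $G(A)$. Thus

$$(1-\kappa_\ell)S_\ell\le S_{\ell-1}+3G(A)+6RN_\ell, \tag{5}$$

where $\kappa_\ell=3\min\{2^\ell,m\}/n$ and $N_\ell=\sum_I\chi_I$. The $\kappa_\ell$ sum to at most $9m/n\le0.9$, so $\prod_{\ell\ge1}(1-\kappa_\ell)\ge0.1$.

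To bound $N_\ell$, read the position colors backward from $k$, continuing with fresh coins if necessary. Let $W$ be the number of coins needed to see $2^{\ell-1}$ reds. Then $\mathbb EW=2^\ell$ and $N_\ell\le1+W/2^\ell$. Hence $\mathbb EN_\ell\le2$.

It remains to bound $S_0$. If $O$ has no pin at $i$, then $\Gamma(\{i\})=w_i(A)$. If it has a pin $e$ there, Lemma 6(a) with $t=i-1$ gives $\Gamma(\{i\})\le w_i(A+e)+G(A)/(r-1)$. Therefore

$$\mathbb ES_0\le2F(z)+\tfrac14\sum_{e\in O^*}\rho_e(z).$$

At the top level, $\Gamma((r,k])\ge G(A\cup O)-G(A)$. Iterating (5), taking expectations, and comparing with (3) proves the lemma. ∎

### 6.4 The algorithm

We use the following theorem of Zinkevich [Z]. Consider a compact convex set of diameter at most $D$, and any sequence of $T$ linear rewards of norm at most $\Lambda$. Projected gradient ascent with step $D/(\Lambda\sqrt T)$ earns an average reward within $D\Lambda/\sqrt T$ of the best single point in hindsight.

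First run Theorem 5 for lengths $r$ and $k$, and let $M$ be the larger value found. With probability at least $1/4$, we have both $M=\Omega(R)$ and $\mathrm{OPT}\le144nM$. Condition on this event.

Run $T=n^5$ steps of gradient ascent on $\mathcal Z$. At the current point $z^j$, use as the reward vector an unbiased estimate of $\rho(z^j)$, obtained from one sampled marginal per pin. Every entry lies in $[0,144nM]$, so we may take $\Lambda=144n^2M$ and $D=\sqrt{2n}$. The indicator vector of $O^*$ lies in $\mathcal Z$. By the regret bound and the first part of Lemma 9,

$$\mathbb E\,\frac1T\sum_j\sum_{e\in O^*}\rho_e(z^j)\ \le\ 60\,\mathbb E\,\frac1T\sum_jF(z^j)+O(M).$$

Choose $j$ uniformly, draw $A$ from $z^j$, and sample $\pi^A$. Output the better of this ranking and the ranking of value $M$. Averaging the second part of Lemma 9 over $j$ gives the following.

**Theorem 10.** *For every $k<n$, a randomized polynomial-time algorithm finds a ranking of expected value $\Omega(\mathrm{OPT}/\log n)$.*

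## 7 Lower bounds

Both lower bounds hide a target item for each of the last $m$ positions. A prefix chosen without knowledge of the targets uses up its proportional share of them. The objective changes only when the prefix spares unusually many.

### 7.1 A family of hard objectives

In this section $m$ is a parameter and $r=k-m$. Split a ranking into a *head* $P$ of length $r$ and a *tail* $B$ of length at most $m$. Fix distinct targets $o_1,\dots,o_m$.

Tail position $i$ is *open* if $o_i\notin P$, and it is a *hit* if $B$ has $o_i$ there. Because items cannot repeat, every hit is open. Write $\mathrm{open}(j,i]$ and $\mathrm{hits}(j,i]$ for the counts in an interval.

The construction takes an integer $L\ge2$, numbers $\eta,\gamma>0$ with $W=L\eta\ge1$, a rate $\alpha=\alpha(P)\in[0,1]$, and a nondecreasing function $g$ with $g(0)=0$. Put $\tau=m^{2/3}$ and $\lambda=1+1/\gamma$, and define

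$$\Phi=\Phi(P)=\max_{0\le j\le i\le m}\big\{W\cdot\mathrm{open}(j,i]-\alpha(i-j)\big\}.$$

For levels $0\le\ell\le L$, let $W_\ell=\max\{\alpha,\ell\eta\}$. Let $\theta_0=0$, and let $\theta_\ell=\gamma(\lambda^\ell W\tau-\Phi)_+$ for $\ell\ge1$. Define

$$T(B)=\alpha|B|+g\big(\mathrm{hits}(0,|B|]\big),$$

$$F_P(B)=\eta|B|+\max_{0\le\ell\le L,\ 0\le j\le|B|}\big\{T(B_j)+W_\ell\,\mathrm{hits}(j,|B|]-\theta_\ell\big\}.$$

Note that $F_P(\emptyset)=0$. Let $\ell^*$ be the largest level with $\theta_{\ell^*}=0$.

**Lemma 11.**

*(a) If $\Phi\le W\tau$, then $F_P(B)=\eta|B|+T(B)$.*

*(b) Suppose $g(y)-g(y-1)\le W_{\ell^*}+\eta$ for all integers $1\le y\le\mathrm{open}(0,m]$. Then $F_P$ is ordered-submodular on rankings of the items outside $P$.*

*(c) If heads $P,P'$ differ in one entry, have rates $\alpha,\alpha'$, and are both disjoint from $B$, then*

$$F_P(B)-F_{P'}(B)\le m(\alpha-\alpha')_++\gamma\big(W+m|\alpha-\alpha'|\big).$$

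*Proof.* Since hits are open, every term of level $\ell$ is at most $T(B)+\Phi-\theta_\ell$. The term with $\ell=0$ and $j=|B|$ equals $T(B)$. If $\ell\ge1$ and $\Phi\le\lambda^{\ell-1}W\tau$, then $\theta_\ell\ge\gamma(\lambda-1)\Phi=\Phi$, so level $\ell$ can be discarded.

(a) Only level 0 remains. As $W_0=\alpha$, its terms are at most $T(B)$.

(b) Every level $\ell\ge\ell^*+2$ can be discarded, because $\theta_{\ell-1}>0$. Levels below $\ell^*$ are dominated by level $\ell^*$. So only levels $\ell^*$ and $\ell^*+1$, if it exists, matter.

Appending a non-hit has marginal at least $\eta$, and replacing a non-hit lowers no term. Appending a hit raises every existing term by at least $W_{\ell^*}$, so its marginal is at least $W_{\ell^*}+\eta$. Replacing a hit lowers each term either by an increment of $g$ or by its weight $W_\ell$. Both are at most $W_{\ell^*}+\eta$. This proves (1).

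(c) The number of open positions in any interval changes by at most one. So $\Phi$ changes by at most $W+m|\alpha-\alpha'|$, and each $\theta_\ell$ changes by at most $\gamma$ times this. The rest of each term is nondecreasing in $\alpha$, with slope at most $m$. ∎

Given item values $v(s)\ge0$, let $f(X)=\sum_{s\in X}v(s)$ for $|X|\le r$, and let

$$f(P\|B)=\sum_{s\in P}v(s)+F_P(B).$$

Then $f$ satisfies Definition 1 under two conditions:

- **Tail condition.** The hypothesis of Lemma 11(b) holds for every head.
- **Head condition.** $F_P(B)-F_{P'}(B)\le v(\bar s)$ whenever $P'$ is obtained from $P$ by writing $\bar s$ in one position and both heads are disjoint from $B$.

We will choose the hidden data at random, and use two standard facts.

The first is Hoeffding's inequality for sampling without replacement [H]. In at most $m$ draws from a population with a fraction $u$ of marked items, the number marked exceeds its mean by more than $\tau$ with probability at most $\exp(-2\tau^2/m)$. So, for a fixed head that leaves a fraction $u$ of the possible targets unused,

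$$\mathrm{open}(j,i]\le u(i-j)+\tau\quad\text{for all }j\le i, \tag{6}$$

except with probability $m^2\exp(-2m^{1/3})$.

For the second, suppose $f_0$ does not depend on the hidden data, and $\Pr[f(X)\ne f_0(X)]\le p$ for each fixed ranking $X$. Fix the random bits of an algorithm making $q$ queries, and consider its run on $f_0$. Except with probability $(q+1)p$, its run on $f$ is identical and its output has the same value. Hence on some instance its expected value, as a fraction of the optimum, is at most

$$\frac{\max f_0}{\min\mathrm{OPT}}+(q+1)p, \tag{7}$$

where the minimum is over the hidden data.

### 7.2 The dependence on the spare fraction is necessary

Let $n$ be large, and set

$$L=\Big\lfloor\min\Big\{\frac n{2d},\frac{\ln n}{10\ln\ln n}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac n{2L}\Big\rfloor.$$

We may assume $L\ge2$, since otherwise the bound to be proved is trivial. Take $\eta=\alpha=1$, so that $W=L$. Take $g=0$, $\gamma=m/(rL)$, and $v\equiv m/r$. The targets form a uniformly random ranking of length $m$.

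The tail condition is immediate. The head condition follows from Lemma 11(c), since $\gamma W=m/r$.

Every head leaves a fraction $u=(m+d)/n\le1/L$ of the catalog unused. Under (6) we therefore have $\Phi\le W\tau$, and Lemma 11(a) gives $F_P(B)=2|B|$. So $f$ agrees with a fixed function $f_0\le3m$ on any given ranking, except with probability $m^2\exp(-2m^{1/3})$.

Now consider a head that avoids all targets. It has $\Phi=(L-1)m$. For large $n$ we have $\lambda\le4L^2\le(\ln n)^2$, so $\lambda^L\le n^{1/5}\le m^{1/3}/2$. Thus $\Phi\ge\lambda^LW\tau$ and $\theta_L=0$. Following this head with the targets gives $\mathrm{OPT}\ge Lm$. For $q\le\exp(n^{1/4})$, expression (7) is at most $(3+o(1))/L$.

**Theorem 12.** *For $k<n$, every randomized algorithm making at most $\exp(n^{1/4})$ value queries has approximation factor*

$$\Omega\Big(\min\Big\{\frac n{n-k},\frac{\log n}{\log\log n}\Big\}\Big).$$

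### 7.3 The factor 2 is lost even in large catalogs

Fix a constant $L\ge2$ and put $\eta=1/L$, so that $W=1$. Let $k$ be large, let $n\ge k$ be arbitrary, and put $m=\lfloor\eta k\rfloor$.

Fix a pool $Q$ of $k$ items. Let $O$ be a uniformly random ordering of $Q$, whose last $m$ entries are the targets. For a head $P$, let $\mathrm{agr}(P)$ be the number of positions at which it agrees with $O$. Set

$$x(P)=|P\cap Q|-(\mathrm{agr}(P)-\tau)_+,\qquad \alpha=1-\frac{x(P)}k,$$

$$g(y)=\frac{(y-\tau)_+^2}{2m},\qquad v(s)=\frac mk\big(\eta+\mathbf 1[s\in Q]\big),\qquad \gamma=\frac{\eta m}{2k}.$$

Only items of $Q$ can agree with $O$. So writing $\bar s$ in one head position changes $x$ by at most 1, and increases it by at most $\mathbf 1[\bar s\in Q]$. Lemma 11(c) bounds the loss by $\frac mk\mathbf 1[\bar s\in Q]+2\gamma=v(\bar s)$, which is the head condition.

For the tail condition, note that $g(y)-g(y-1)\le y/m$. If $\ell^*=L$, this is at most $W_L=1$. Otherwise $\Phi<\lambda^L\tau\le\eta m$ for large $k$, because $\lambda$ is bounded by a constant. Then $\mathrm{open}(0,m]\le(\alpha+\eta)m$, so the relevant increments are at most $\alpha+\eta\le W_{\ell^*}+\eta$.

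A fixed ranking agrees with $O$ in more than $\tau$ positions with probability at most $1/\lceil\tau\rceil!$. Suppose this does not happen, and that (6) holds with $u=1-|P\cap Q|/k$. Then $\alpha=u$, $\Phi\le\tau$, and $F_P(B)=(\eta+u)|B|$. So $f$ agrees there with a fixed function $f_0$ whose values are at most

$$\frac mk\big(\eta r+|P\cap Q|\big)+(\eta+u)m\le(1+2\eta)m.$$

On $O$ itself we have $\alpha=1-\tau/k$, and hence

$$f(O)\ge\frac{mr}k+\alpha m+g(m)\ge\big(\tfrac52-\eta-o(1)\big)m.$$

Applying (7) with $\eta$ small gives the following.

**Theorem 13.** *For every $\varepsilon>0$, all sufficiently large $k$, and all $n\ge k$, no randomized algorithm making at most $\exp(k^{1/4})$ value queries is a $(\frac52-\varepsilon)$-approximation.*

## 8 Discussion

On lists of distinct items, ordered submodularity still supports approximation algorithms, but the guarantee depends on how much of the catalog remains unused. A constant factor is possible exactly when $n-k=\Omega(n)$. With one spare item, the best factor is logarithmic up to a $\log\log n$ term.

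Two gaps remain. For nearly complete rankings, we do not know whether $\log n$ or $\log n/\log\log n$ is closer to the truth. For large catalogs of size polynomial in $k$, the best constant lies between $5/2$ and $4$. It would also be useful to find a natural condition, stated only on lists that can be displayed, that restores a constant factor for full permutations.

## Appendix A: Objectives defined on lists with repeats

**Proposition 14.** *Suppose $f(\emptyset)=0$, and $f$ satisfies (1) and can be queried on all sequences of length at most $k$, including those with repeats. For every $k\le n$, a deterministic algorithm using $O(nk)$ queries finds a ranking with at least a quarter of the value of the best ranking.*

*Proof.* Build a sequence $X$, possibly with repeats, and maintain numbers $y_s$ that start at zero. At position $i$, append the item $s$ that maximizes its gain minus $2y_s$. Call this maximum $u_i$, and then reset $y_s$ to the gain just obtained. Some item is still unused at each step, so $u_i\ge0$ and no $y_s$ ever decreases.

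Let $K$ be the sum of the final values $y_s$, and let $D$ be the sum of the values that were overwritten. Then $f(X)=K+D$ and $\sum_iu_i=K-D$. Turning an optimal ranking $o_1\dots o_k$ into $X$ from first position to last gives

$$\mathrm{OPT}\le f(X)+\sum_i(u_i+2y_{o_i})\le(K+D)+(K-D)+2K=4K.$$

Keep the last occurrence of each item in $X$. Overwrite the other occurrences, from last to first, with distinct unused items. By (1) this loses at most $D$, so the resulting ranking has value at least $K$. ∎
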